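\documentclass[11pt]{article}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\xrightarrow{\mathbb P}}

\title{\textbf{A Direct Proof of Size Control and Consistency\\ for the Hub Neighbor-Degree Slope Test}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hui and Wang test a Chung--Lu null by regressing the mean neighbor degree of hubs on log-degree. Their main theorem states that the standardized slope is asymptotically standard normal under the null, and that the slope tends to $m+\delta$ under linear preferential attachment. We give a direct proof that stays in the finite graph. Under the null we condition on all degrees. One switching identity then gives both the variance and the normal limit, with no analysis of covariances between degree classes. Under preferential attachment, each hub moves along a line of slope $m+\delta$ as the graph grows. The regression can therefore be evaluated at an earlier time, when a linear recursion describes it. Of the original regularity conditions, only a finite third moment and a diverging degree threshold remain.
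\end{abstract}

\noindent\textbf{Keywords:} Neighbor degree, Chung--Lu graph, preferential attachment, Stein's method, switchings.

\section{Introduction}

The role of a hub depends on whom it is connected to. Of two authors with sixty collaborators each, one may work with newcomers and the other with established colleagues. Random graph models differ in the same way. The Chung--Lu model \citep{cl} and preferential attachment (PA) \citep{ba} can produce the same power law. The mean neighbor degree of a hub of degree $k$ is nevertheless flat in $k$ under the first model and logarithmic under the second.

\citet{hw} turn this difference into a test. They fit a weighted line to mean neighbor degree against $\log k$ over the high-degree classes, and reject when the standardized slope $Z_4$ is large. Their main result, Theorem~4.1, asserts that the test has the nominal asymptotic level under Chung--Lu and is consistent against PA. We know of no proof other than theirs.

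Their argument for the level treats $Z_4$ as a sum of dependent hub contributions. It estimates the covariances due to shared neighbors, short paths and adjacent hubs, and then applies a central limit theorem under local dependence \citep{cs}. This takes three groups of conditions, (S1)--(S3). Their argument for consistency uses the local limit of PA and the resulting expansion $(m+\delta)\log k+o_{\Pp}(\log k)$. That expansion is too coarse to determine the slope (Remark~\ref{rem:pa}), so this half also needs a repair.

Our treatment of the null builds on work on random matchings. \citet{gr} prove a normal approximation for uniform matchings by exchanging partners and applying the method of \citet{stein}. We use the same exchange, with the acceptance rule of \citet{metropolis} and a count of forbidden switchings in the manner of \citet{mckay}. The observation that rank-one weights cancel given the degrees is due to \citet{bdm}. Normal limits for other statistics with given degrees appear in \citet{br} for multigraphs, and in \citet{janson20} and \citet{imai} for simple graphs.

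On the PA side, \citet{bp} derive a rate equation for the neighbor-degree sum of one vertex in a continuum approximation. \citet{kp} obtain logarithmic growth in expectation from a recursion over degree classes, and leave concentration open. We prove almost sure versions of both. The tools are the recursion-and-martingale scheme of \citet{brst} and rising-factorial martingales as in \citet{mori}. For a fixed degree class, convergence under local limits is treated by \citet{ph}.

This paper makes two contributions. First, it replaces the covariance analysis and the local-dependence theorem by one identity, Eq.~\eqref{eq:switch}, and removes (S1)--(S3) apart from the divergence of the threshold. Second, it gives a complete proof of consistency that uses no local limit and allows any data-dependent hub window. This part is longer than the original closing paragraph, but it replaces the P\'olya point tree calculations on which that paragraph rests.

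Section~\ref{sec:models} defines the models. Section~\ref{sec:asymp} states the estimates for neighbor-degree sums, Section~\ref{sec:test} states the theorem, and Section~\ref{sec:concl} concludes. The proofs are in the appendix, and they use no result of \citet{hw}. We write $D_v$ for the degree of $v$, $u\sim v$ for adjacency, $\Phi$ for the standard normal distribution function, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\section{Random Graph Models}
\label{sec:models}

\subsection{Chung--Lu graphs}

Let $\mathbf W=(W_v)$ be independent copies of a positive variable $W$ with $\E[W^3]<\infty$, and put $L=\sum_{v\le n}W_v$. Given $\mathbf W$, distinct vertices $u,v\le n$ are joined independently with probability $p_{uv}=\min\{W_uW_v/L,1\}$.

Call a weight sequence \emph{regular} if its empirical law and empirical third moment converge to those of $W$. Almost every sequence is regular. For a regular sequence, $L\sim n\E[W]$, the empirical laws of $W_v^3$ are uniformly integrable, and $\max_{v\le n}W_v^3=o(n)$. In particular, all $p_{uv}$ are at most $1/2$ for large $n$, and we consider only such $n$.

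\subsection{Preferential attachment}

Fix an integer $m\ge1$ and $\delta>0$. The process $\mathrm{PA}^{(m,\delta)}_n$ starts from a complete graph on $n_0>m$ vertices. Vertex $n+1$ draws $m$ neighbors successively, without replacement, with probabilities proportional to $D_v(n)+\delta$. We put
\[
 \theta=m+\delta,\qquad \kappa=2+\delta/m,\qquad \gamma=1/\kappa<1/2,\qquad
 Y_v=D_v+\delta,\qquad R_v=\sum_{u\sim v}Y_u .
\]
The mean neighbor degree of $v$ is $R_v/D_v-\delta$.

\section{Asymptotics of Neighbor-Degree Sums}
\label{sec:asymp}

\subsection{Normal approximation in the Chung--Lu model}
\label{sec:cl}

Condition on $\mathbf W$ and on the whole degree sequence $\mathbf D$. Define
\begin{gather*}
 \ell=\sum_vD_v,\qquad \hat\mu=\frac1\ell\sum_vD_v^2,\qquad
 \hat\sigma^2=\frac1\ell\sum_vD_v^3-\hat\mu^2,\\
 B=\hat\mu+\frac1L\sum_vD_vW_v^2,\qquad
 \varepsilon_K^2=\frac1\ell\sum_vD_v^3\,\one\{D_v>K\}.
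\end{gather*}
We assume $\hat\sigma>0$, which forces $\ell\ge4$. Give each vertex $v$ a set of $D_v$ half-edges. A perfect matching $\pi$ of the half-edges defines a multigraph, and $\pi e$ denotes the partner of $e$. The first result compares the conditional law of the graph with a uniform matching.

\begin{lemma}[The graph given its degrees]
\label{lem:match}
Given $(\mathbf W,\mathbf D)$, the Chung--Lu graph is generated by a matching with law
\[
 \Pp_*(\pi)\ \propto\ g(\pi):=\one\{\pi\text{ is simple}\}\prod_{uv\text{ an edge of }\pi}(1-p_{uv})^{-1}.
\]
There is a constant $C_B$, depending only on an upper bound for $B$, such that $\Pp_*$ is at most $C_B$ times the uniform law and, for all $a,b\in\mathbb R^\ell$ with $\sum_eb_e=0$,
\begin{equation}
\label{eq:L2}
 \E_*\Big(\sum_ea_eb_{\pi e}\Big)^2\le C_B\,\|a\|_2^2\,\|b\|_2^2/\ell .
\end{equation}
\end{lemma}

The bound \eqref{eq:L2} serves only to truncate. The sharp variance comes from the next result, which applies to arbitrary scores on the hubs.

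\begin{proposition}[Stein identity for hub scores]
\label{prop:stein}
Let $t,K\ge1$. Let the numbers $a_v$ satisfy $\sum_vD_va_v^2=1$, with $a_v=0$ when $D_v<t$, and put
\begin{equation}
\label{eq:X}
 X=\sum_va_v\sum_{u\sim v}\frac{D_u-\hat\mu}{\hat\sigma}.
\end{equation}
If $|F(0)|,\|F'\|_\infty,\|F''\|_\infty\le2$, then
\[
 \big|\E_*[XF(X)-F'(X)]\big|\le C\,(\varepsilon_K+K^3t^{-1/2}),
\]
where $C$ depends only on upper bounds for $B$, $\varepsilon_0$ and $1/\hat\sigma$.
\end{proposition}

The choices $F=1$ and $F(x)=x$ give the first two moments, and Stein's lemma gives normality. No condition against a dominant class is needed, because the normalization already implies $|a_v|\le t^{-1/2}$.

\subsection{Logarithmic growth in PA}
\label{sec:pa}

In statements about PA, the constants $C$ and those implicit in $O(\cdot)$ may be random. They are almost surely finite and do not depend on vertices, degrees or times. We first follow a single vertex.

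\begin{proposition}[Trajectory of a vertex]
\label{prop:path}
For $n_0\le j\le n$, put $\lambda=(n/j)^\gamma$ and
\[
 D_v'=\frac{D_v(n)}{\lambda},\qquad R_v'=\frac{R_v(n)-\theta D_v(n)\log\lambda}{\lambda}.
\]
Almost surely, for all such $j,n$ and all $v\le j$,
\[
 |D_v'-D_v(j)|\le C\sqrt{D_v(j)}\,\log^4j,\qquad
 |R_v'-R_v(j)|\le C\sqrt{R_v(j)}\,\log^4j .
\]
In particular, the choice $j=\max\{v,n_0\}$ gives
\begin{equation}
\label{eq:envelope}
 D_v(n)\le C(n/v)^\gamma\log^4(v+1),\qquad v\le n.
\end{equation}
\end{proposition}

Between times $j$ and $n$, the point $(\log D_v,R_v/D_v)$ of a hub thus moves by about $(\log\lambda,\theta\log\lambda)$. This shift is common to all hubs, so it leaves a regression slope unchanged. It is then enough to understand degrees up to a small power of the graph size. Let $N_k(n)$ be the number of vertices of degree $k$, and let $Q_k(n)$ be the sum of $R_v(n)$ over these vertices.

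\begin{proposition}[Degree-class sums]
\label{prop:class}
There are deterministic numbers $p_k,q_k>0$ for $k\ge m$, and $\eta\in(0,1)$, such that almost surely
\[
 \sum_{k\ge m}\big(k\,|N_k(n)-np_k|+|Q_k(n)-nq_k|\big)=O(n^{1-\eta}).
\]
Moreover, for constants $c_1>0$ and $c_2$,
\begin{equation}
\label{eq:pq}
 kp_k=c_1k^{-\kappa}\big(1+O(1/k)\big),\qquad
 q_k=c_1k^{-\kappa}\big(\theta\log k+c_2+O(k^{-1}\log(2k))\big).
\end{equation}
\end{proposition}

\subsection{Relation to the local limits}

\begin{remark}[A single root]
The single-root contrast of \citet[Theorems~3.12 and~3.16]{hw} is not needed below, but it also has a short derivation. We use the local limits described by \citet[Chaps.~3 and~5]{vdh}. In the rank-one limit, the neighbor degrees are i.i.d.\ with a law that does not depend on the root degree, so the classical central limit theorem applies.

In the P\'olya point tree, the root has a mark $U$ with density $\kappa u^{\kappa-1}$ on $(0,1)$, and degree $k$ has likelihood proportional to $u^\theta(1-u)^{k-m}$. Given degree $k$, therefore, $kU$ has a Gamma limit. The $m$ older neighbors have degrees $O_{\Pp}(1/U)$. Given $U=u$, the others have i.i.d.\ degrees $m+\mathrm{Poisson}(\Gamma(\zeta^{-1}-1))$, where $\Gamma\sim\mathrm{Gamma}(\theta,1)$ and $\zeta\sim\mathrm{Uniform}(u,1)$ are independent. These degrees have mean $\theta\log(1/u)+O(1)$ and variance $O(1/u)$. By Chebyshev's inequality, the mean neighbor degree is $\theta\log k+O_{\Pp}(1)$.
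\end{remark}

\section{The Testing Procedure}
\label{sec:test}

Let $t=t_n\ge1$ be a threshold, which may be any function of the degrees and weights. Let $\mathcal H=\{v:D_v\ge t\}$, and let $M$ be the number of distinct degrees in $\mathcal H$. Method~4 of \citet{hw} regresses the mean neighbor degree of class $k\ge t$, minus $\hat\mu$, on $\log k$ with weights $kN_k/\hat\sigma^2$. Written as sums over vertices, its quantities are
\begin{gather*}
 \bar x=\frac{\sum_{v\in\mathcal H}D_v\log D_v}{\sum_{v\in\mathcal H}D_v},\qquad
 S_{xx}=\frac1{\hat\sigma^2}\sum_{v\in\mathcal H}D_v(\log D_v-\bar x)^2,\\
 \hat\beta=\frac1{\hat\sigma^2S_{xx}}\sum_{v\in\mathcal H}(\log D_v-\bar x)\sum_{u\sim v}(D_u-\hat\mu),\qquad
 Z_4=\hat\beta\sqrt{S_{xx}} .
\end{gather*}
We set $Z_4=0$ if $M<2$. Otherwise $Z_4$ is exactly the statistic \eqref{eq:X} with scores
\begin{equation}
\label{eq:scores}
 a_v=\one\{v\in\mathcal H\}\,\frac{\log D_v-\bar x}{\hat\sigma\sqrt{S_{xx}}}.
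\end{equation}

\begin{theorem}[Size control and consistency]
\label{thm:main}
Suppose that $t\toP\infty$.
\begin{enumerate}
\item[(i)] Under the Chung--Lu model with $\E[W^3]<\infty$, suppose that $\Pp(M\ge2)\to1$. For any $\sigma$-fields $\mathcal G=\mathcal G_n$ with $\sigma(\mathbf W)\subseteq\mathcal G\subseteq\sigma(\mathbf W,\mathbf D)$,
\[
 \sup_x\big|\Pp(Z_4\le x\mid\mathcal G)-\Phi(x)\big|\toP0,\qquad
 \E[Z_4\mid\mathcal G]\toP0,\qquad \Var(Z_4\mid\mathcal G)\toP1 .
\]
Hence $Z_4\xrightarrow{d}N(0,1)$, and the test $\{Z_4>z_{1-\alpha}\}$ has asymptotic level $\alpha$. The same statement holds for every fixed regular weight sequence.
\item[(ii)] Under $\mathrm{PA}_n^{(m,\delta)}$ with $\delta>0$, suppose that $M\toP\infty$. Then
\[
 Z_4/\sqrt{S_{xx}}=\hat\beta\toP m+\delta .
\]
If also $S_{xx}\toP\infty$, then $Z_4\toP+\infty$ and the power tends to one.
\end{enumerate}
\end{theorem}

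\begin{remark}[Conditions under the null]
Theorem~4.1(i) of \citet{hw} is the case where $\mathcal G$ is generated by the weights and the hub degrees. The condition $t\to\infty$ is one clause of their (S3), and the rest of (S1)--(S3) is not used here. One omitted clause is $\sum_{k\ge t}kN_k\log^2k=O(S_{xx})$. It forces the weighted variance of $\log k$ in the window to diverge, whereas that variance is bounded for power-law class sizes.
\end{remark}

\begin{remark}[Conditions under PA]
\label{rem:pa}
By Eq.~\eqref{eq:moments} below, the weighted variance of $\log k$ in the window tends to $(\kappa-1)^{-2}$. Residuals of constant order can thus change the slope, and an error bound $o_{\Pp}(\log k)$ cannot identify it.

The original proof of part~(ii) also assumes $t\to\infty$, and this cannot be dropped. For fixed $t$, Proposition~\ref{prop:class} and Eq.~\eqref{eq:envelope} give $M,S_{xx}\to\infty$. They also show that $\hat\beta$ tends to the slope of $q_k/(kp_k)$ on $\log k$ over $k\ge t$, with weights $kp_k$. With $h_k$ as in Eq.~\eqref{eq:h},
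\[
 q_k/(kp_k)-\theta\log k=(h_k-\theta\log k)+(\delta+\kappa)h_k/k .
\]
Both terms are eventually strictly decreasing, since $h_k-h_{k-1}<\theta/k$ and $h_k\to\infty$. For every large fixed $t$, the limiting slope is therefore smaller than $m+\delta$.
\end{remark}

\section{Conclusion}
\label{sec:concl}

Each half of the theorem reduces to an invariance. Under Chung--Lu, a switching preserves the degrees and almost preserves the probability of the graph. The window, weights and plug-in estimates all stay fixed, so none of them has to be compared with a population value. Under PA, growth translates the regression points of the hubs together, so the slope can be computed at a convenient time. We have not treated the non-rank-one nulls that \citet{hw} calibrate by bootstrap. For those models the weights no longer cancel given the degrees.

\appendix

\section{Proofs}

Besides textbook inequalities, we use four published results.
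\begin{enumerate}
\item[(F1)] For each $B$ there is $c_B>0$ such that a uniform matching is simple with probability at least $c_B$, whenever the degrees are those of a simple graph and $\sum D_v^2\le B\sum D_v$. This is \citet[Theorem~1.1(i)]{janson09} for $\ell\to\infty$. For bounded $\ell$ there are finitely many sequences of positive degrees.
\item[(F2)] The Wasserstein distance between $X$ and $N(0,1)$ is at most $\sup_F|\E[XF(X)-F'(X)]|$, taken over $F$ with $\|F\|_\infty,\|F'\|_\infty,\|F''\|_\infty\le2$ \citep[Lemma~2.4]{cgs}.
\item[(F3)] In the Chung--Lu graph with regular weights, $N_k/n\toP\E[e^{-W}W^k/k!]$ for each $k$ \citep[Theorem~3.13]{bjr}.
\item[(F4)] A martingale $\mathcal M$ started at zero, with increments bounded by $b$ and predictable quadratic variation $\langle\mathcal M\rangle$, satisfies $\Pp(|\mathcal M_n|\ge x,\ \langle\mathcal M\rangle_n\le w)\le2\exp\{-x^2/(2w+2bx)\}$ \citep[Theorem~1.6]{freedman}.
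\end{enumerate}

\subsection{Proofs for Section~\ref{sec:cl}}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
A graph has probability proportional to the product of $p_{uv}/(1-p_{uv})$ over its edges. The numerators multiply to $L^{-\ell/2}\prod_vW_v^{D_v}$, and each simple graph arises from $\prod_vD_v!$ matchings. This gives the stated law. Since $2W_uW_v\le W_u^2+W_v^2$, every simple $\pi$ satisfies
\begin{equation}
\label{eq:sump}
 \sum_{uv\text{ an edge of }\pi}p_{uv}\le B/2,
\end{equation}
and hence $1\le g(\pi)\le e^B$. By (F1), $\Pp_*$ is at most $e^B/c_B$ times the uniform law.

Under the uniform law, $\E[b_{\pi e}^2]\le\|b\|_2^2/(\ell-1)$. For $e\ne f$, separating the case $\pi e=f$ gives
\[
 \E[b_{\pi e}b_{\pi f}]=\frac{b_eb_f}{\ell-1}+\frac{(b_e+b_f)^2+b_e^2+b_f^2-\|b\|_2^2}{(\ell-1)(\ell-3)}
 =\frac{b_eb_f}{\ell-1}+O\big(\|b\|_2^2/\ell^2\big).
\]
Multiply by $a_ea_f$ and sum. The bounds $\sum_e|a_eb_e|\le\|a\|_2\|b\|_2$ and $\|a\|_1^2\le\ell\|a\|_2^2$ give \eqref{eq:L2}.
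\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stein}]
For a half-edge $e$ at $v$, put $a_e=a_v$. Then $\|a\|_2=1$, $|a_e|\le t^{-1/2}$, and $\|a\|_1^2\le\sum_{D_v\ge t}D_v\le B\ell/t$.

\emph{Truncation.} Put $b_e=\min\{D_v,K\}/\hat\sigma-c$, with $c$ chosen so that $\sum_eb_e=0$. Then $|b_e|\le CK$. Let $\tilde X=\sum_ea_eb_{\pi e}$ and $s^2=\|b\|_2^2/\ell$. The untruncated vector, with entries $(D_v-\hat\mu)/\hat\sigma$, has sum zero and norm $\sqrt\ell$. Its distance from $b$ is at most $\sqrt\ell\,\varepsilon_K/\hat\sigma$. Hence $s^2=1+O(\varepsilon_K)$, and \eqref{eq:L2} gives $\E_*[X^2+\tilde X^2]\le C$ and $\E_*(X-\tilde X)^2\le C\varepsilon_K^2$. The derivative of $xF(x)-F'(x)$ is $O(1+|x|)$, so it suffices to show that
\begin{equation}
\label{eq:goal}
 \E_*[\tilde XF(\tilde X)]=s^2\,\E_*[F'(\tilde X)]+O(K^3t^{-1/2}).
\end{equation}

\emph{The switching identity.} For $f\notin\{e,\pi e\}$, let $\pi^{ef}$ be the matching in which $e$ and $f$ exchange partners. The exchange changes $\tilde X$ by
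\[
 \Delta_{ef}=(a_e-a_f)(b_{\pi f}-b_{\pi e})+(a_{\pi e}-a_{\pi f})(b_f-b_e),
\]
and we define $\Delta_{ef}$ by this formula for all $e,f$. Let $\omega_{ef}=\min\{1,g(\pi^{ef})/g(\pi)\}$, with $\omega_{ef}=0$ for $f\in\{e,\pi e\}$. The map $\pi\mapsto\pi^{ef}$ is an involution that preserves $g\,\omega_{ef}=\min\{g(\pi),g(\pi^{ef})\}$. Therefore
\begin{equation}
\label{eq:switch}
 \E_*\frac1\ell\sum_{e,f}\omega_{ef}\,a_eb_{\pi e}F(\tilde X)
 =\E_*\frac1\ell\sum_{e,f}\omega_{ef}\,a_eb_{\pi f}F(\tilde X+\Delta_{ef}).
\end{equation}

\emph{Removing the weights.} Fix a simple $\pi$, and call two half-edges close if their vertices are equal or adjacent. The number of ordered close pairs is $\sum_vD_v^2+\sum_v\sum_{u\sim v}D_uD_v\le2\sum_vD_v^3$. If neither $(e,\pi f)$ nor $(f,\pi e)$ is close, then $\pi^{ef}$ is defined and simple. In that case $1-\omega_{ef}$ is at most the sum of $p_{uv}$ over the two deleted edges. By \eqref{eq:sump},
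\[
 \frac1\ell\sum_{e,f}(1-\omega_{ef})\le4\varepsilon_0^2+2B\le C.
\]
Without its factor $\omega_{ef}$, each summand in \eqref{eq:switch} is $O(K^2t^{-1/2}(1+|\tilde X|))$. We may thus replace every $\omega_{ef}$ by $1$ at a cost $O(K^2t^{-1/2})$. The left side becomes $\E_*[\tilde XF(\tilde X)]$.

\emph{Expansion.} On the right side, Taylor's formula gives
\[
 F(\tilde X+\Delta_{ef})=F(\tilde X)+a_e(b_{\pi f}-b_{\pi e})F'(\tilde X)
 +O\big(K^2(a_e^2+|a_f|+|a_{\pi f}|+|a_{\pi e}|)\big).
\]
Since $\sum_fb_{\pi f}=0$ and $\|a\|_2=1$, the first two terms contribute exactly $s^2\E_*[F'(\tilde X)]$. The remainder contributes at most
\[
 CK^3\Big(\sum_e|a_e|^3+\frac{\|a\|_1^2}{\ell}+\E_*\sum_e|a_ea_{\pi e}|\Big).
\]
Lemma~\ref{lem:match} gives $\Pp_*(\pi e=f)\le C/\ell$, so the last expectation is at most $C\|a\|_1^2/\ell\le C/t$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{An auxiliary lemma and proofs for Section~\ref{sec:pa}}

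Let $\E_n$ denote expectation given the process up to time $n$. Let $I_v$ indicate that vertex $n+1$ selects $v$, and put $\tilde I_v=\sum_{u\sim v}I_u$. Here $\Delta$ denotes the increment from time $n$ to time $n+1$. Thus $\Delta Y_v=I_v$ and $\Delta R_v=\theta I_v+\tilde I_v$.

\begin{lemma}[Selection probabilities]
\label{lem:select}
Almost surely, $\max_vY_v(n)=O(n^\gamma)$ and, for $u\ne v$,
\[
 \E_nI_v=\frac{\gamma Y_v}{n}\big(1+O(n^{\gamma-1})\big),\qquad \E_n[I_uI_v]=O(Y_uY_v/n^2).
\]
\end{lemma}

\begin{proof}
Let $\Lambda_n=\sum_vY_v=mn/\gamma+O(1)$, and let $\Lambda_n^-$ be this sum without its $m-1$ largest terms. Then
\[
 1-(1-Y_v/\Lambda_n)^m\le\E_nI_v\le mY_v/\Lambda_n^-,\qquad
 \E_n[I_uI_v]\le m^2Y_uY_v/(\Lambda_n^-)^2,
\]
so only the bound on the maximum needs proof. Fix an integer $r>\kappa$, and put
\[
 \Sigma_n=\sum_vY_v(Y_v+1)\cdots(Y_v+r-1),\qquad \Pi_n=\prod_{n_0\le i<n}(1+rm/\Lambda_i^-).
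\]
Selecting $v$ multiplies its term by $1+r/Y_v$. Hence $\E_n\Sigma_{n+1}\le(1+rm/\Lambda_n^-)\Sigma_n+c$, while $\Pi_n\ge c'n^{r\gamma}$, with deterministic positive constants. It follows that $\Sigma_n/\Pi_n+(c/c')\sum_{i>n}i^{-r\gamma}$ is a nonnegative supermartingale. It is almost surely bounded, so
\[
 \max_vY_v(n)\le C\exp\Big(\sum_{n_0\le i<n}m/\Lambda_i^-\Big).
\]
Degrees are smaller than $n$, so $\Lambda_n^-\ge(m+1)n$ for large $n$, and the maximum is $O(n^{m/(m+1)})$. This in turn gives $m/\Lambda_n^-=\gamma/n+O(n^{-1-1/(m+1)})$, and the same display now yields $O(n^\gamma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Take either $V=Y_v$ and $J=1$, or
\[
 V=\begin{pmatrix}Y_v\\R_v\end{pmatrix},\qquad
 J=\begin{pmatrix}1&0\\\theta&1\end{pmatrix},\qquad\text{so that}\qquad
 \lambda^{-J}=\frac1\lambda\begin{pmatrix}1&0\\-\theta\log\lambda&1\end{pmatrix}.
\]
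Let $\mathcal M$ be the martingale part of $V$, started at time $\max\{v,n_0\}$. Since $|V|=O(n)$ and $\gamma<1/2$, Lemma~\ref{lem:select} gives
\begin{equation}
\label{eq:V}
 \Delta V=\frac\gamma nJV+\Delta\mathcal M+O\big(|V|^{1/2}/n\big).
\end{equation}
The coordinates of $V$ have bounded nonnegative increments. The predictable quadratic variation of each is therefore at most a constant times its compensator, which is both $O(n)$ and at most $|V|+|\mathcal M|$. Apply (F4) with $x=c\sqrt w\log n$ for a large $c$, and take a union bound over $v\le n$ and the positive integers $w=O(n)$. By Borel--Cantelli, $|\mathcal M|\le C(|V|+|\mathcal M|)^{1/2}\log n$. Hence $|\mathcal M(n)|\le C|V(n)|^{1/2}\log^2n$.

Put $\lambda_i=(i/j)^\gamma$, and note that $\lambda_{i+1}^{-J}(1+\gamma J/i)=\lambda_i^{-J}(1+O(i^{-2}))$. Multiplying \eqref{eq:V} at time $i$ by $\lambda_{i+1}^{-J}$ and summing by parts gives
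\[
 |\lambda_n^{-J}V(n)-V(j)|\le C\Big(z_j+z_n+\sum_{j\le i<n}\frac{z_i}{i}\Big),\qquad
 z_i=\|\lambda_i^{-J}\|\,|V(i)|^{1/2}\log^2i .
\]
Let $V^*=\max_{j\le i\le n}|\lambda_i^{-J}V(i)|$. From $\|\lambda^{\pm J}\|\le C\lambda^{\pm1}(1+\log\lambda)$ we get $z_i\le C\lambda_i^{-1/3}\sqrt{V^*}\log^2j$. Thus $|\lambda_i^{-J}V(i)-V(j)|\le C\sqrt{V^*}\log^2j$ for all $j\le i\le n$. This implies $V^*\le C|V(j)|\log^4j$, and then
\[
 |\lambda_n^{-J}V(n)-V(j)|\le C|V(j)|^{1/2}\log^4j .
\]
The two choices of $V$ give the two claims. Indeed $Y_v\le R_v$, and replacing $Y_v$ by $D_v$ changes the left side by $O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
\emph{The recursion.} Put $P=\sum_vY_v(Y_v+1)$. By \eqref{eq:envelope},
\begin{equation}
\label{eq:kappa}
 \sum_kQ_k=\sum_vD_vY_v\le P\le2\sum_vY_v^\kappa\le n^{1+o(1)}.
\end{equation}
Following the vertices that stay in class $k$, enter it, or are born in it, we find
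\[
 Q_k(n+1)=\sum_{D_v=k}(1-I_v)(R_v+\tilde I_v)+\sum_{D_v=k-1}I_v(R_v+\theta+\tilde I_v)+\one\{k=m\}\sum_vI_v(Y_v+1).
\]
Write $y=k+\delta$, and set all quantities with index $m-1$ equal to zero. Lemma~\ref{lem:select} and \eqref{eq:kappa} give, up to errors $O(kn^{-1/2})$,
\begin{align*}
 \E_n\Delta P&=\tfrac{2\gamma}nP+\theta(\theta+1),\\
 \E_n\Delta N_k&=\tfrac\gamma n\big[(y-1)N_{k-1}-yN_k\big]+\one\{k=m\},\\
 \E_n\Delta Q_k&=\tfrac\gamma n\big[(y-1)(Q_{k-1}-Q_k+\theta N_{k-1})+\one\{k=m\}P\big].
\end{align*}
The error-free system has the solution $(n\bar p,np_k,nq_k)$, where $\bar p=\theta(\theta+1)/(1-2\gamma)$ and
\begin{align*}
 (y+\kappa)p_k&=(y-1)p_{k-1}+\kappa\one\{k=m\},\\
 (y+\kappa-1)q_k&=(y-1)(q_{k-1}+\theta p_{k-1})+\bar p\,\one\{k=m\}.
\end{align*}
Thus $p_k$ is proportional to $\Gamma(y)/\Gamma(y+\kappa+1)$. Dividing the second equation by the first shows that
\begin{equation}
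\label{eq:h}
 h_k:=\frac{q_k}{(k+\delta+\kappa)p_k}\qquad\text{satisfies}\qquad h_k-h_{k-1}=\frac{\theta}{k+\delta+\kappa-1},\quad k>m.
\end{equation}
This proves \eqref{eq:pq}.

\emph{Concentration.} Fix $\nu\in(\frac12+\gamma,1)$. The increments of $N_k$ and $Q_k$ are at most a deterministic constant times $k\max_vY_v$, and those of $P$ at most a deterministic constant times $\max_vY_v$. Discard the steps $i$ at which $\max_vY_v(i)>i^\gamma\log i$. This condition is predictable and holds only finitely often. Then (F4), a union bound over $k\le n$ and Borel--Cantelli show that the martingale parts are $O(kn^\nu)$ for $N_k$ and $Q_k$, and $O(n^\nu)$ for $P$.

Subtract from each of the three quantities its martingale part and its linear solution. For $P$, the remainder satisfies $\mathcal E(n+1)=(1+2\gamma/n)\mathcal E(n)+O(n^{\nu-1})$. It is $O(n^\nu)$ because $2\gamma<\nu$. For $N_k$, the remainder satisfies
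\[
 \mathcal E_k(n+1)=\Big(1-\frac{\gamma y}n\Big)\mathcal E_k(n)+\frac{\gamma(y-1)}n\,\mathcal E_{k-1}(n)+O(k^2n^{\nu-1}).
\]
Once $n\ge k+\delta$, the two coefficients are nonnegative with sum at most one. So $\max_{l\le k}|\mathcal E_l|$ grows by $O(k^2n^{\nu-1})$ per step, from a value $O(k^2)$ at the first such time. Hence $N_k-np_k=O(k^2n^\nu)$ for $n\ge k+\delta$. For $Q_k$, the coefficients are $1-\gamma(y-1)/n$ and $\gamma(y-1)/n$, and the bounds just proved make the error term $O(k^3n^{\nu-1})$. The same argument gives $Q_k-nq_k=O(k^3n^\nu)$.

\emph{Summation.} Let $K=n^{(1-\nu)/5}$. The classes $k\le K$ contribute $O(K^4n^\nu)=O(n/K)$. For the others, the inequality $Y_uY_v^{\kappa-2}\le Y_u^{\kappa-1}+Y_v^{\kappa-1}$ and \eqref{eq:kappa} give
\[
 \sum_{k>K}kN_k\le\sum_{k>K}Q_k\le K^{2-\kappa}\sum_v\sum_{u\sim v}Y_uY_v^{\kappa-2}\le K^{2-\kappa}n^{1+o(1)}.
\]
By \eqref{eq:pq}, the tails of $nkp_k$ and $nq_k$ obey the same bound. Since $\kappa>2$, the claim follows.
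\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part (i)]
It suffices to treat a fixed regular weight sequence. For random weights, every subsequence has a further subsequence along which the hypotheses hold conditionally for almost every $\mathbf W$, and bounded convergence then applies.

\emph{Given all degrees.} The degree $D_v$ is a sum of independent indicators and has mean at most $W_v$. Hence $\E[D_v^r]\le C(1+W_v)^r$ for $r\le4$, and
\[
 \E[D_v^3\one\{D_v>K\}]\le C(1+W_v)^3\min\{1,(1+W_v)/K\}.
\]
By (F3), degrees $1$ and $2$ both have positive limiting frequency. Thus $n/\ell$, $B$, $\varepsilon_0$ and $1/\hat\sigma$ are bounded in probability. By uniform integrability, $\varepsilon_K\to0$ in probability as $n\to\infty$ and then $K\to\infty$.

Apply Proposition~\ref{prop:stein} with the scores \eqref{eq:scores} and $K=t^{1/8}$. As $\varepsilon_K$ decreases in $K$, the bound tends to zero in probability. Now (F2) and the choices $F=1$ and $F(x)=x$ prove all three claims for $\mathcal G=\sigma(\mathbf W,\mathbf D)$.

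\emph{Coarser conditioning.} The normal limit passes to smaller $\mathcal G$ by bounded convergence. The moments pass too if $\E_*[Z_4^2]$ is uniformly integrable. We have $\E_*[Z_4^2]\le\min\{C_B,\ell\}$ by \eqref{eq:L2} and Cauchy--Schwarz. So it is enough to show that $\limsup_n\E[\ell;B>2x]\to0$ as $x\to\infty$.

Write $B=S/\ell+T/L$, where $S=\sum_vD_v^2$ and $T=\sum_{u<v}\one\{u\sim v\}(W_u^2+W_v^2)$. The sum $T$ has mean $O(n)$ and independent terms of size $o(n^{2/3})$. For large $x$, Chernoff's bound gives $\E[\ell;T>xL]\le n^2e^{-n^{1/3}}$. Next, $\ell$ and $S$ have means of order $n$ and variances $O(n)$. For $S$ this follows from the Efron--Stein bound $\Var S\le C\sum_{u<v}p_{uv}(1+W_u^2+W_v^2)$. By Chebyshev's inequality, $\rho:=\Pp(S>x\ell)=O(1/n)$ uniformly in large $x$. Hence
\[
 \E[\ell;S>x\ell]\le x^{-1}\E[S;S>x\ell]\le x^{-1}\big(\rho\,\E S+\sqrt{\rho\Var S}\big)=O(1/x).\qedhere
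\]
\end{proof}

\begin{proof}[Proof of part (ii)]
Passing to subsequences, we may assume that $t\to\infty$ and $M\to\infty$ almost surely, and argue on a fixed sample path. By \eqref{eq:envelope}, $M\le|\mathcal H|\le(Cn^\gamma/t)^{2/\gamma}$. Hence $n^\gamma/t\to\infty$.

\emph{The earlier time.} Put $\epsilon=\gamma\eta/2$. If $t\le n^\epsilon$, take $j=n$. Otherwise take $j=\lceil(n^\gamma/t)^{1/(\gamma-\epsilon)}\rceil\le n$. Let $\lambda=(n/j)^\gamma$ and $s=t/\lambda$, so that $s\sim j^\epsilon$ in the second case. In both cases $j,s\to\infty$ and $s^\kappa=O(j^{\eta/2})$.

For $i=0,1,2$, let $f_i(x)=\one\{x\ge1\}\log^ix$. These functions are nonnegative and nondecreasing. With $D_v'$ and $R_v'$ as in Proposition~\ref{prop:path}, define
\[
 \mathcal D_i=\sum_{v\le n}D_v'f_i(D_v'/s),\qquad \mathcal R_i=\sum_{v\le n}R_v'f_i(D_v'/s).
\]
A weighted slope is unchanged by translating the points and rescaling the weights, so
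\begin{equation}
\label{eq:beta}
 \hat\beta=\frac{\mathcal D_0\mathcal R_1-\mathcal D_1\mathcal R_0}{\mathcal D_0\mathcal D_2-\mathcal D_1^2}.
\end{equation}
Let $\phi_i=\int_1^\infty x^{-\kappa}\log^ix\,\mathrm dx=i!/(\kappa-1)^{i+1}$. We claim that
\begin{equation}
\label{eq:moments}
 \frac{\mathcal D_i}{c_1js^{1-\kappa}}=\phi_i+O(s^{-1/4}),\qquad
 \frac{\mathcal R_i}{c_1js^{1-\kappa}}=\theta\phi_{i+1}+(\theta\log s+c_2)\phi_i+O(s^{-1/4}).
\end{equation}

\emph{The sums at time $j$.} First form the same sums over $v\le j$, with $D_v(j),R_v(j)$ in place of $D_v',R_v'$. By Proposition~\ref{prop:class}, they equal
\[
 j\sum_kkp_kf_i(k/s)\qquad\text{and}\qquad j\sum_kq_kf_i(k/s)
\]
up to errors $O(j^{1-\eta}\log^2j)=O(js^{-\kappa})$. Here the terms with $k>j$ contribute $O(1)$. Insert \eqref{eq:pq} and compare the series with integrals. This gives \eqref{eq:moments} for these sums, with error $O(s^{-1}\log s)$, and settles the case $j=n$.

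\emph{Transport to time $n$.} Now suppose that $s\sim j^\epsilon$, and put $\xi=s^{-1/3}$. By Proposition~\ref{prop:path}, the following hold for large $n$. A vertex $v>j$ has $D_v'=O(\log^4j)<s$. A vertex $v\le j$ with $D_v(j)<s/2$ also has $D_v'<s$. For every other vertex, $D_v'/D_v(j)$ and $R_v'/R_v(j)$ lie in $[1-\xi,1+\xi]$, because $R_v(j)\ge D_v(j)\ge s/2$.

By monotonicity of $f_i$, each of $\mathcal D_i$ and $\mathcal R_i$ lies between the two values obtained by multiplying the time-$j$ sum with threshold $s/(1\pm\xi)$ by $1\pm\xi$. After normalization this adds an error $O(\xi\log s)$, which proves \eqref{eq:moments}.

Finally, substitute \eqref{eq:moments} into \eqref{eq:beta}. The main terms containing $\theta\log s+c_2$ cancel, and $\phi_0\phi_2-\phi_1^2=(\kappa-1)^{-4}>0$. Therefore $\hat\beta=\theta+O(s^{-1/4}\log s)\to m+\delta$. The statement on power follows from $Z_4=\hat\beta\sqrt{S_{xx}}$.
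\end{proof}

\end{document}
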